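\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\ope{\mathrm{ope}}   \def\lex{\mathrm{lex}}   \def\refi{\mathrm{ref}}
\def\nat{\mathrm{nat}}   \def\res{\mathrm{res}}   \def\rad{\mathrm{rad}}
\def\full{\mathrm{full}} \def\sev{\mathrm{sev}}   \def\sevr{\mathrm{sevr}}
\def\msev{\mathrm{msev}} \def\psev{\mathrm{psev}} \def\imp{\mathrm{imp}}
\def\sph{\mathrm{sph}}   \def\Ent{\mathrm{Ent}}
\def\Dtwo{\ensuremath{\Delta^p_2}}
\def\Dlog{\ensuremath{\Delta^p_2[\log n]}}

\title{A Complexity Classification of Mixed Iterated Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sequence of belief changes may apply a different operator at each step. For
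ten operators, entailment after such a sequence (of consistent propositional
formulae, starting from total ignorance) is known to be in \Dtwo. This bound is
extended to an infinite class of operators that includes revision by comparison
and bounded revision. It does not extend to the one-improvement operator unless
$\Dtwo=\mathrm{PSPACE}$: this operator is \Dtwo-complete alone, but
PSPACE-complete when mixed with lexicographic revision. The exact complexity is
determined for every nonempty set of these eleven operators. For the original
ten, the open Horn and Krom cases are also settled, with queries in conjunctive
normal form. Each operator alone is polynomial. A set of them is polynomial if
it avoids fourteen specific pairs, and is otherwise \Dtwo-complete even on
conjunctions of literals.
\end{abstract}

\section{Introduction}

Two ways of changing beliefs may be easy separately and hard together. An agent
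that trusts some sources more than others, and at times takes something back,
needs more than one operator. The cost of its reasoning depends on the whole
set of operators it uses.

\begin{example}
A car does not start. The mechanic suspects the battery ($a$), then also the
starter ($b$), then also the fuel pump ($c$). Each suspicion only breaks the
ties left by the previous ones, so the three are refinements. The owner then
recalls that battery and starter were replaced last week. The mechanic stops
ruling out that both work, which is a severe antiwithdrawal:
\[
\emptyset\ \refi(a)\ \refi(b)\ \refi(c)\ \sev(\neg a\wedge\neg b).
\]
The remaining belief is $a\vee b\vee c$. It is neither Horn nor Krom, although
every input is a conjunction of literals.

A second mechanic has the same suspicions in the opposite order, and always
gives priority to the latest. These are lexicographic revisions:
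\[
\emptyset\ \lex(c)\ \lex(b)\ \lex(a)\ \sev(\neg a\wedge\neg b).
\]
The two mechanics end in the same state. Yet, on conjunctions of literals,
reasoning like the second takes polynomial time, while reasoning like the first
is \Dtwo-complete.
\end{example}

Liberatore~\cite{mixed} studied mixed sequences of ten operators: refinement
($\refi$), severe antiwithdrawal ($\sev$), and the lexicographic ($\lex$),
natural ($\nat$), restrained ($\res$), very radical ($\rad$), full meet
($\full$), severe ($\sevr$), moderate severe ($\msev$) and plain severe
($\psev$) revisions. He proved that entailment after any mix of them is in
\Dtwo, and established the complexity of each one alone. Among the problems he
left open are the Horn and Krom cases and the extension to further operators.

This article strengthens his theorem as follows. Formulae are always
propositional and consistent, and sequences start from the ordering in which
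all models are tied.

\begin{itemize}

\item The \Dtwo\ bound holds for every finite set of \emph{pivot operators},
which rearrange an ordering around a constant number of its classes by a fixed
table. They include the ten above, as well as radical revision, bounded
revision and revision by comparison (Theorem~\ref{pivot}).

\item The one-improvement operator $\imp$~\cite{improvement,taxonomy}, which
advances the models of a formula by one class, is \Dtwo-complete alone. Mixed
with any of $\lex$, $\refi$, $\res$ and $\msev$, it is PSPACE-complete
(Theorems~\ref{imp-alone} and~\ref{pspace-hard}).

\item Each of the 2047 nonempty sets of these eleven operators is shown
complete for one of coNP, \Dlog, \Dtwo\ and PSPACE (Theorem~\ref{main}).

\item On Horn or Krom formulae, with queries in conjunctive normal form, a set
of the original ten operators is polynomial if it contains no pair from
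\[
\{\refi,\nat,\res\}\times\{\sev,\sevr,\msev,\psev\}
\quad\mbox{or}\quad
\{\lex,\msev\}\times\{\psev\}.
\]
Every other set is \Dtwo-complete, even if all formulae are conjunctions of
literals and the query is a variable (Theorem~\ref{dichotomy}).

\end{itemize}

Section~\ref{preliminaries} defines the operators. Section~\ref{reductions}
reduces them to compact representations, which give the upper bounds for
arbitrary formulae. Section~\ref{algorithms} contains the polynomial
algorithms, and Section~\ref{complexity} the lower bounds and the two
classifications. Related work and open problems are in
Section~\ref{conclusions}.

\section{Preliminaries}
\label{preliminaries}

The alphabet is finite, and a formula is identified with its set of models. A
formula \emph{meets} another if their conjunction is consistent. A \emph{term}
is a consistent conjunction of literals. Formulae in conjunctive normal form
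(CNF) are assumed to have no tautological clause.

\subsection{Total preorders}

A total preorder, or ordering, is a partition $C=[C(0),\ldots,C(m)]$ of the
models into nonempty classes, from the most to the least plausible. Empty
classes are dropped as soon as they arise. The \emph{base} of $C$ is $C(0)$.
The empty ordering is $\emptyset=[\top]$.

The \emph{spheres}~\cite{grove} of $C$ are the formulae
$C(0)\vee\cdots\vee C(i)$. The sphere just before $S$ is $S^-$, with $S^-=\bot$
for the base. The sphere just after $S$ is $S^+$, with $\top^+=\top$. The
smallest sphere meeting a consistent formula $P$ is $\sph(C,P)$. The minimal
models of $P$ are $\min(C,P)=P\wedge\sph(C,P)$.

\subsection{Iterated revisions}

The result of applying an operator $\ope$ to $C$ and $P$ is written
$C\,\ope(P)$. Given a partition of the models into blocks $X_1,\ldots,X_k$, the
ordering $\langle X_1,\ldots,X_k\rangle$ places the blocks in this order and
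sorts each of them according to $C$. A block marked $X^\flat$ is \emph{flat}:
it becomes a single class.

Let $B=\sph(C,P)$ and $K=\min(C,P)$. The following table defines eight
operators~\cite{spohn,nayak,boutilier,rott-pagnucco,rott27}. Its last column is
read off the blocks. There, $S$ ranges over the spheres of $C$, and
inconsistent or repeated formulae are dropped.
\[
\begin{array}{l|l|l}
\ope & C\,\ope(P) & \mbox{spheres of } C\,\ope(P)\\ \hline
\lex  & \langle P,\ \neg P\rangle
      & P\wedge S,\ P\vee S\\
\nat  & \langle K,\ \neg K\rangle
      & K,\ K\vee S\\
\rad  & \langle P,\ (\neg P)^\flat\rangle
      & P\wedge S,\ \top\\
\full & \langle K,\ (\neg K)^\flat\rangle
      & K,\ \top\\
\sev  & \langle B^\flat,\ \neg B\rangle
      & S \mbox{ for } S\supseteq B\\
\sevr & \langle K,\ (B\wedge\neg K)^\flat,\ \neg B\rangle
      & K,\mbox{ and } S \mbox{ for } S\supseteq B\\
\psev & \langle K,\ (B^+\wedge\neg K)^\flat,\ \neg B^+\rangle
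      & K,\mbox{ and } S \mbox{ for } S\supseteq B^+\\
\msev & \langle P,\ (B\wedge\neg P)^\flat,\ \neg B\wedge\neg P\rangle
      & P\wedge S,\ P\vee S \mbox{ for } S\supseteq B
\end{array}
\]

Refinement~\cite{papini} replaces each class $C(i)$ by $C(i)\wedge P$ followed
by $C(i)\wedge\neg P$. Restrained revision~\cite{booth-meyer} is
$\res(P)=\refi(P)\,\nat(P)$. These are the \emph{ten operators}
of~\cite{mixed}.

Three consequences of the definitions are used below. All ten operators except
$\refi$ and $\sev$ are \emph{revisions}: the base they produce is $\min(C,P)$.
The operator $\msev(P)$ is the same as $\sev(P)\,\lex(P)$. If $P$ meets the
base, then $\msev(P)$ acts as $\lex(P)$ and $\res(P)$ acts as $\refi(P)$.

The eleventh operator is one-improvement~\cite{improvement,taxonomy}:
\[
C\,\imp(P)=[\,C(0)\wedge P,\ \ldots,\
(C(i)\wedge\neg P)\vee(C(i+1)\wedge P),\ \ldots,\ C(m)\wedge\neg P\,],
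\]
where $0\le i<m$. The resulting spheres are $\top$ and the formulae
$S^-\vee(S\wedge P)$.

With all eleven operators, every class is a Boolean combination of the formulae
used so far. It therefore does not depend on fresh variables.

\subsection{Entailment}

\begin{definition}
Let $O$ be a set of operators. An instance of $\Ent(O)$ is a sequence
$\ope_1(P_1)\ldots\ope_n(P_n)$, with every $\ope_t\in O$ and every $P_t$
consistent, together with a query $Q$. The question is whether the base of
$C_n$ entails $Q$, where $C_t=\emptyset\,\ope_1(P_1)\ldots\ope_t(P_t)$.
\end{definition}

The class \Dtwo\ is polynomial time with an NP oracle. Its subclass \Dlog\
allows logarithmically many calls or, equivalently, polynomially many
nonadaptive calls~\cite{hemachandra,buss-hay}. The following lower bounds are
known.

\begin{proposition}[\cite{mixed}, Section 5]
\label{known}
The problem $\Ent(\{\ope\})$ is \Dtwo-hard for each of $\lex$, $\refi$, $\nat$,
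$\res$, $\sevr$ and $\msev$. It is \Dlog-hard for each of $\rad$, $\full$ and
$\psev$. It is coNP-complete for $\sev$.
\end{proposition}

Deciding whether a formula has a model and its lexicographically maximal model
satisfies the last variable is \Dtwo-complete~\cite{krentel}. The formula can
be put in CNF by naming its subformulae with new variables, placed last. It can
then be made consistent by a new first variable $z$: the literal $\neg z$ is
added to all clauses, and a clause $z\vee\neg x$ is added for every other
variable $x$. The following problem is therefore \Dtwo-hard.

\begin{definition}
An instance of \textsc{MaxModel} is a consistent CNF formula $F$ over
$x_1,\ldots,x_n$ and an index $q$. The question is whether $b_q=1$, where
$b_1\ldots b_n$ is the lexicographically maximal model of $F$.
\end{definition}

Let $F_0=F$. Let $F_i$ be $F_{i-1}\wedge x_i$ if this is consistent and
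$F_{i-1}$ otherwise. The first case occurs exactly when $b_i=1$, and the models
of $F_i$ are the models of $F$ that begin with $b_1\ldots b_i$.

\section{Reductions}
\label{reductions}

An ordering may have exponentially many classes. Upper bounds come from
reducing the operators to changes on something smaller.

\subsection{Pivot operators}

Each of the ten operators singles out at most two classes, the last ones of $B$
and of $B^+$. It moves a model according to its position relative to them and
to the value it gives to $P$. This pattern can be generalized.

Given formulae $R_1,\ldots,R_r$ and some classes of $C$, called \emph{pivots},
the \emph{type} of a model tells which of the formulae it satisfies and whether
it is before, in or after each pivot.

\begin{definition}
An operator taking $r$ formulae is a \emph{pivot operator} if fixed finite
tables describe it as follows.
\begin{enumerate}
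\item A constant number of pivots are chosen in turn. Each is the first, or the
last, class containing a model whose type relative to the previous pivots is in
a prescribed set. If no such model exists, the pivot is the last class of $C$.
\item Each type is given a block number and a tie-breaking number, and each
block is declared flat or not. Models are compared first by block number, then
by $C$ if their common block is not flat, and then by tie-breaking number.
\end{enumerate}
\end{definition}

The ten operators are pivot operators. The first pivot is the first class
meeting $P$, and the second is the first class after it. The type of a model
then tells whether it is in $P$, $B$, $K$ and $B^+$, which covers the eight
operators of the table. Refinement has one block and restrained revision has
the blocks $K$ and $\neg K$; both break ties in favor of $P$.

The following are pivot operators as well.

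\begin{itemize}
\item Radical revision~\cite{rott27}, where the last class $Z$ holds the
inaccessible models: $\langle P\wedge\neg Z,\ (\neg P\vee Z)^\flat\rangle$.
\item Deep severe revision~\cite{forgetting}:
$\langle P,\ (D\wedge\neg P)^\flat,\ \neg D\rangle$, where $D$ is the smallest
sphere containing $P$.
\item Revision by $P$ bounded by $R$~\cite{bounded}:
$\langle P\wedge D,\ \neg(P\wedge D)\rangle$, where $D$ is
$\sph(C,P\wedge\neg R)$, or $\top$ if $P\models R$.
\item Revision by $P$ in comparison with a non-tautological
$R$~\cite{comparison}:
$\langle P\wedge D^-,\ (D\wedge\neg(P\wedge D^-))^\flat,\ \neg D\rangle$, where
$D=\sph(C,\neg R)$.
\end{itemize}

Each step of such an operator reduces to a small addition to a circuit that
ranks the models. In the next theorem, a step of the sequence carries as many
formulae as its operator takes.

\begin{theorem}
\label{pivot}
If $O$ is a finite set of pivot operators, then $\Ent(O)$ is in \Dtwo.
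\end{theorem}

\begin{proof}
For each $t$, a circuit is built that maps every model $I$ to a binary key
$\kappa_t(I)$ of length $O(t+1)$, so that $C_t$ sorts the models by increasing
key. The key $\kappa_0$ is constant.

At step $t$, each pivot is represented by the key of its models. Given the keys
of the previous pivots, the type of a model is computed by a circuit made of
$\kappa_{t-1}$, the formulae of the step and a constant number of comparators.
The key of the next pivot is the least or greatest value of $\kappa_{t-1}$ on a
set of models defined by a circuit. It is found one bit at a time by
satisfiability tests.

The key $\kappa_t(I)$ has three fields of fixed width. The first is the block
number of $I$. The second is $\kappa_{t-1}(I)$, replaced by zeros if the block
is flat. The third is the tie-breaking number. The length grows by a constant.
The new circuit contains a single copy of the old one, the formulae of the step
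and $O(t)$ other gates. All circuits thus have polynomial size.

Finally, the least value of $\kappa_n$ is found in the same way. One more test
tells whether a model with this key falsifies $Q$.
\end{proof}

\subsection{Improvement}

Improvement needs the neighbor of every class. This is affordable as long as
the classes are few.

\begin{theorem}
\label{few}
If $O\subseteq\{\imp,\nat,\sev,\sevr,\psev,\rad,\full\}$, then $\Ent(O)$ is in
\Dtwo.
\end{theorem}

\begin{proof}
Each of these operators increases the number of spheres by at most one. The at
most $t+1$ spheres of $C_t$ are stored as gates of a single circuit. At each
step, $B$ is found by satisfiability tests. Each new sphere is obtained from
$P_t$ and the old spheres by a constant number of gates. Further tests sort the
new spheres and remove the inconsistent and repeated ones. The circuit remains
polynomial, and a last test checks the base against $Q$.
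\end{proof}

With many classes, polynomial space is still enough.

\begin{theorem}
\label{pspace}
If $O$ consists of $\imp$ and finitely many pivot operators, then $\Ent(O)$ is
in PSPACE.
\end{theorem}

\begin{proof}
For each operator, the new comparison $I\le'J$ is defined from the old one and
the formulae of the step by a fixed condition that quantifies over models. For
a pivot operator, each pivot is represented by one of its models. For $\imp(P)$
there are three cases. If $I$ and $J$ agree on $P$, the condition is $I\le J$.
If only $J$ satisfies $P$, it is $I<J$. If only $I$ does, it is that no model
$H$ has $J<H<I$.

Comparisons in $C_n$ are therefore computed by a recursion of depth $n$ that
stores a constant number of models per level. Entailment holds if $Q$ is true
in every $I$ such that $I\le J$ for all $J$.
\end{proof}

\subsection{Operators with few possible spheres}

Four operators can only produce spheres from a polynomial list that is known in
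advance. This extends the separate arguments given in~\cite{mixed} for very
radical and for full meet revision.

\begin{theorem}
\label{parallel}
If $O\subseteq\{\sev,\rad,\full,\psev\}$, then $\Ent(O)$ is in \Dlog.
\end{theorem}

\begin{proof}
For $0\le a,b\le t\le n$, let $X(a,b,t)$ be the conjunction of the formulae
$P_j$ such that either $a<j\le t$ and $\ope_j=\rad$, or $b<j\le t$ and
$\ope_j\in\{\full,\psev\}$. The claim is that the base of $C_t$ is some
$X(a,b,t)$ and each other sphere is some $X(a,t,t)$. The sphere $\top$ is
$X(t,t,t)$, which also covers $t=0$. The induction step has three cases.

If $\ope_t=\sev$, some spheres are deleted, and the old base is either deleted
or still the base. The claim follows from $X(a,b,t-1)=X(a,b,t)$ and
$X(a,t-1,t-1)=X(a,t,t)$.

If $\ope_t=\rad$, the old base becomes $P_t\wedge X(a,b,t-1)=X(a,b,t)$, which
is either inconsistent or the new base. Each other sphere becomes
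$P_t\wedge X(a,t-1,t-1)=X(a,t,t)$.

If $\ope_t$ is $\full$ or $\psev$, then $B$ is some $X(a,b,t-1)$ and the new
base is $P_t\wedge B=X(a,b,t)$. Each other sphere is $\top$ or an old sphere
strictly containing $B$. The latter is not the old base, so it is some
$X(a,t-1,t-1)=X(a,t,t)$.

The oracle is asked at once, for all $X$ and $Y$ among these $O(n^3)$ formulae
and all $j$, whether $X$ is consistent, meets $P_j$, entails $Y$ and entails
$Q$. With these answers, the three cases above are carried out on the triples
$(a,b,t)$ in polynomial time.
\end{proof}

\section{The algorithms}
\label{algorithms}

This section concerns languages where satisfiability is easy.

\begin{definition}
A \emph{tractable fragment} is a set $L$ of formulae that contains $\top$ and
all literals, is closed under conjunction, and has polynomial-time consistency
and entailment tests. The problem $\Ent_L(O)$ is $\Ent(O)$ restricted to
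formulae $P_t\in L$ and queries in CNF.
\end{definition}

Horn, dual Horn, Krom and affine formulae are tractable fragments, and so are
the conjunctions of literals. The circuits of the previous section leave the
fragment. They can be avoided for three sets of operators:
\begin{align*}
O_1&=\{\lex,\refi,\nat,\res,\rad,\full\},\\
O_2&=\{\lex,\sev,\sevr,\msev,\rad,\full\},\\
O_3&=\{\sev,\sevr,\psev,\rad,\full\}.
\end{align*}

In this section, a \emph{conjunction} is a conjunction of some of
$P_1,\ldots,P_n$. It is stored as a set of indexes, so its size stays
polynomial. Whether it entails a clause is a consistency test in $L$.

\subsection{Minimal models}

The operators in $O_1$ keep the minimal models of every conjunction expressible
as a conjunction.

\begin{theorem}
\label{easy1}
For every tractable fragment $L$, the problem $\Ent_L(O_1)$ is polynomial.
\end{theorem}

\begin{proof}
Each $\res(P)$ is first replaced by $\refi(P)\,\nat(P)$. For a consistent
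conjunction $R$, let $m_t(R)=\min(C_t,R)$. Let $K_t=m_{t-1}(P_t)$. Then
$m_0(R)=R$, and the definitions of the operators give $m_t(R)$ as follows.
\[
\begin{array}{l|l|l|l}
\ope_t & \mbox{test} & \mbox{if consistent} & \mbox{otherwise}\\ \hline
\lex  & R\wedge P_t & m_{t-1}(R\wedge P_t) & m_{t-1}(R)\\
\rad  & R\wedge P_t & m_{t-1}(R\wedge P_t) & R\\
\nat  & R\wedge K_t & R\wedge K_t & m_{t-1}(R)\\
\full & R\wedge K_t & R\wedge K_t & R\\
\refi & m_{t-1}(R)\wedge P_t & m_{t-1}(R)\wedge P_t & m_{t-1}(R)
\end{array}
\]
By induction, all arguments and results are conjunctions. The formulae
$K_1,\ldots,K_n$ are computed in this order and stored. Each evaluation then
makes one test and at most one recursive call per level. The final base is the
conjunction $m_n(\top)$, which is checked against each clause of $Q$.
\end{proof}

\subsection{Chains}

The operators in $O_2$ create disjunctions, but only of a limited shape. A
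\emph{chain} is $\top$, of length zero, or $P_j\wedge X$ or $P_j\vee X$ for a
chain $X$, of length one more than $X$. This is the shape of the underformulae
of lexicographic sequences~\cite{mixed}.

By distributivity, a chain of length $\ell$ is a disjunction of at most
$\ell+1$ conjunctions. Polynomial time thus suffices to tell whether it meets a
conjunction or entails a clause.

\begin{theorem}
\label{easy2}
For every tractable fragment $L$, the problem $\Ent_L(O_2)$ is polynomial.
\end{theorem}

\begin{proof}
Each $\msev(P)$ is first replaced by $\sev(P)\,\lex(P)$. For a consistent
conjunction $R$, let $s_t(R)=\sph(C_t,R)$. Let $B_t=s_{t-1}(P_t)$. Then
$s_0(R)=\top$, and the table of spheres gives $s_t(R)$ as follows.
\[
\begin{array}{l|l|l|l}
\ope_t & \mbox{test} & \mbox{if consistent} & \mbox{otherwise}\\ \hline
\lex  & R\wedge P_t & P_t\wedge s_{t-1}(R\wedge P_t) & P_t\vee s_{t-1}(R)\\
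\rad  & R\wedge P_t & P_t\wedge s_{t-1}(R\wedge P_t) & \top\\
\full & R\wedge P_t\wedge B_t & P_t\wedge B_t & \top\\
\sev  & R\wedge B_t & B_t & s_{t-1}(R)\\
\sevr & R\wedge P_t\wedge B_t & P_t\wedge B_t & \mbox{as for }\sev
\end{array}
\]
For the first two rows, a sphere $P_t\wedge S$ meets $R$ exactly when $S$ meets
$R\wedge P_t$. If $R\wedge P_t$ is inconsistent, no such sphere meets $R$, and
$P_t\vee S$ meets $R$ exactly when $S$ does. The other rows examine the new
spheres in increasing order.

By induction, $s_t(R)$ is a chain of length at most $t$. The chains
$B_1,\ldots,B_n$ are computed in this order and stored. Each evaluation then
makes at most two tests and one recursive call per level. The final base is the
chain $s_n(\top)$.
\end{proof}

\begin{example}
In the sequence of the second mechanic, $\neg a\wedge\neg b$ meets neither $a$
nor $b$, but meets $c$. Therefore $B_4=a\vee(b\vee(c\wedge\top))$. This chain
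is the final base.
\end{example}

\subsection{Explicit spheres}

Plain severe revision needs $B^+$, and hence needs to know which spheres
coincide. This is easy to tell when they are all conjunctions.

\begin{theorem}
\label{easy3}
For every tractable fragment $L$, the problem $\Ent_L(O_3)$ is polynomial.
\end{theorem}

\begin{proof}
Every sphere produced by an operator in $O_3$ is $\top$, an old sphere, or an
old sphere conjoined with $P_t$. All spheres are therefore conjunctions, and
$C_t$ has at most $t+1$ of them. Their list is updated as in
Theorem~\ref{few}. Every test is now a consistency or entailment test in $L$.
\end{proof}

\section{Complexity}
\label{complexity}

The upper bounds are now matched. The first two subsections deal with the
fourteen pairs that are hard on terms, and the third with improvement.

\subsection{Splitting and merging}

Refinement, natural revision and restrained revision can cut several pieces out
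of the base. A severe operator can then join these pieces, which conjoins the
base with a disjunction.

\begin{lemma}
\label{disjunction}
Let $\rho\in\{\refi,\nat,\res\}$ and $\mu\in\{\sev,\sevr,\msev,\psev\}$. Let
$T_1,\ldots,T_k$ be pairwise inconsistent terms, with $k\ge2$, that do not
mention the variable $f$. A sequence of applications of $\rho$ and $\mu$ to
terms can be built in polynomial time with the following effect. If the base
$M$ of an ordering meets every $T_j$ and does not depend on $f$, the sequence
turns it into $U$ or $U\wedge\neg f$, where
$U=M\wedge(T_1\vee\cdots\vee T_k)$.
\end{lemma}

\begin{proof}
The sequence begins with $\rho(T_1)\ldots\rho(T_k)$. After $j$ steps, the first
$j$ classes are $M\wedge T_1,\ldots,M\wedge T_j$, in this order for $\refi$ and
in reverse for $\nat$ and $\res$. The rest of $M$, if any, is the next class.
This holds by induction: $T_{j+1}$ meets none of the first $j$ classes and
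meets the next. Refinement splits this class in place, while the two revisions
move $M\wedge T_{j+1}$ to the front. In the end, $U$ is the union of the first
$k$ classes.

Let $T$ be the term of the $k$-th class, or that of the $(k-1)$-th if
$\mu=\psev$. The next step is $\mu(T\wedge f)$. For this step
$K=M\wedge T\wedge f$. Moreover $B=U$, except that $B^+=U$ if $\mu=\psev$.

If $\mu=\sev$, the base is now $U$ and the sequence ends. Otherwise, the
ordering begins with some classes contained in $f$, followed by the class
$U\wedge\neg(T\wedge f)$. The minimal models of $\neg f$ are then
$U\wedge\neg f$. A final $\mu(\neg f)$ makes them the base, because $\mu$ is a
revision.
\end{proof}

The lemma loads a CNF formula into the base one clause at a time. Its maximal
model is then extracted. For the two revisions, this last phase adapts the
argument for bottom-refining revisions in~\cite{mixed}.

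\begin{theorem}
\label{twelve}
If $\rho\in\{\refi,\nat,\res\}$ and $\mu\in\{\sev,\sevr,\msev,\psev\}$, then
$\Ent(\{\rho,\mu\})$ is \Dtwo-hard, even if all formulae are terms and the
query is a variable.
\end{theorem}

\begin{proof}
The reduction is from \textsc{MaxModel}, and the query is $x_q$. Let $s$,
$y_i$ and $z_i$ be fresh variables, $E_i=\neg y_i\vee\neg z_i\vee x_i$, and
$F'=F\wedge E_1\wedge\cdots\wedge E_n$.

The clauses of $F'$ are processed in turn. The invariant is that the projection
of the base on $s$ and the variables of $F'$ is $\neg s\vee G$, where $G$ is
the conjunction of the clauses already processed. It holds for the empty
ordering.

Given the next clause $l_1\vee\cdots\vee l_r$, let $l_0=\neg s$. With fresh
variables $w_0,\ldots,w_r$, let
\[
T_j=l_j\wedge w_j\wedge\neg w_0\wedge\cdots\wedge\neg w_{j-1}
\qquad (0\le j\le r).
\]
These terms are pairwise inconsistent. Each meets the base in a model where $s$
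is false. Lemma~\ref{disjunction}, with a fresh $f$, conjoins their disjunction
to the base. After projecting out $f$ and $w_0,\ldots,w_r$, the added
constraint is $\neg s\vee l_1\vee\cdots\vee l_r$. The invariant is preserved.

After the last clause comes $\rho(s)$. Since $F'$ is consistent, $s$ meets the
base, whose projection on the variables of $F'$ becomes $F'$.

If $\rho=\refi$, the sequence ends with $\refi(x_1)\ldots\refi(x_n)$. Each step
conjoins $x_i$ to the base exactly when it is consistent with it. The
projection of the final base on $x_1,\ldots,x_n$ is $F_n$.

Otherwise, the sequence ends with
$\rho(y_1)\rho(z_1)\ldots\rho(y_n)\rho(z_n)$. By induction, the base $M$ before
$\rho(y_i)$ has projection $F_{i-1}\wedge E_i\wedge\cdots\wedge E_n$ on the
variables $x_1,\ldots,x_n,y_i,z_i,\ldots,y_n,z_n$. After $\rho(y_i)$, the first
two classes are $M\wedge y_i$ and $M\wedge\neg y_i$. If $F_{i-1}$ meets $x_i$,
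then $z_i$ meets the first class. The next base is $M\wedge y_i\wedge z_i$,
which adds $x_i$ to the projection. If not, $z_i$ misses the first class and
meets the second. The next base is $M\wedge\neg y_i\wedge z_i$, which adds no
constraint on the other variables. The final projection is again $F_n$.

In both cases the final base entails $x_q$ if and only if $b_q=1$.
\end{proof}

\subsection{Plain severe revision}

The remaining two pairs are hard for a different reason. Plain severe revision
absorbs the next \emph{nonempty} class, so it reveals whether a would-be class
is empty. Lexicographic revisions by terms can make this an arbitrary
satisfiability question.

The difficulty is to record the answer while keeping the previous answers and
returning to an ordering of two classes. The next lemma does this. A formula
$M$ \emph{splits} $G$ if both $G\wedge M$ and $G\wedge\neg M$ are consistent.

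\begin{lemma}
\label{test}
Let $\lambda\in\{\lex,\msev\}$, and let $G=c_1\wedge\cdots\wedge c_m$ be a
consistent CNF formula. Let $M$ be a term that contains the literal $s$ and is
consistent with the variable $a$. With fresh variables $u$ and $v$, let
$\Gamma(G,a)$ be the sequence
\begin{gather*}
\lambda(v)\ \lambda(u)\
\lambda(v\wedge\neg c_1)\ldots\lambda(v\wedge\neg c_m)\\
\psev(u\wedge\neg v\wedge\neg s)\ \psev(u\wedge v)\
\psev(\neg v\wedge a)\ \psev(\neg u\wedge\neg v).
\end{gather*}
It turns $[M,\neg M]$ into $[M',\neg M']$, where $M'$ is
$M\wedge\neg u\wedge\neg v$ if $M$ splits $G$, and
$M\wedge a\wedge\neg u\wedge\neg v$ otherwise.
\end{lemma}

\begin{proof}
Conjunctions are written by juxtaposition in this proof. The first two formulae
meet the base, so $\lambda$ acts as $\lex$ on them. The result has eight
classes:
\[
uvM,\ \ uv\neg M,\ \ u\neg vM,\ \ u\neg v\neg M,\ \
\neg uvM,\ \ \neg uv\neg M,\ \ \neg u\neg vM,\ \ \neg u\neg v\neg M.
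\]

Let $D_j=v\neg c_j$ and $U_j=uv\vee D_1\vee\cdots\vee D_j$. After
$\lambda(D_j)$, the formula $U_j$ is a sphere, and it is followed by the last
six classes above with $D_1,\ldots,D_j$ removed. For $\lex$ this is immediate
by induction. For $\msev$, the term $D_j$ meets $uv$ and therefore $U_{j-1}$.
The classes it merges are all inside $U_{j-1}$, so the same holds.

The sphere $U_m=uv\vee v\neg G$ is thus followed by
\[
u\neg vM,\ \ u\neg v\neg M,\ \ \neg uvGM,\ \ \neg uvG\neg M,\ \
\neg u\neg vM,\ \ \neg u\neg v\neg M.
\]
Only the third and fourth can be empty, and not both. The spheres ending with
the second, third, fourth and fifth are
\[
S_0=u\vee v\neg G,\qquad S_1=S_0\vee vM,\qquad S_2=u\vee v,\qquad
S_3=u\vee v\vee M.
\]
The inclusions $S_0\subset S_2\subset S_3\subset\top$ are strict. The sphere
$S_1$ is strictly between $S_0$ and $S_2$ if and only if $M$ splits $G$.

The formula $u\neg v\neg s$ is contained in the class $u\neg v\neg M$, so
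$B=S_0$ for the first plain severe revision. The table lists all spheres after
each of the four.
\[
\begin{array}{l|l|l}
& M\mbox{ splits }G & \mbox{otherwise}\\ \hline
\psev(u\neg v\neg s) & u\neg v\neg s,\ S_1,\ S_2,\ S_3,\ \top
                     & u\neg v\neg s,\ S_2,\ S_3,\ \top\\
\psev(uv)            & uv,\ S_2,\ S_3,\ \top & uv,\ S_3,\ \top\\
\psev(a\neg v)       & ua\neg v,\ S_3,\ \top & (u\vee M)a\neg v,\ \top\\
\psev(\neg u\neg v)  & M\neg u\neg v,\ \top  & Ma\neg u\neg v,\ \top
\end{array}
\]
In the last three rows, the revising formula misses the current base and meets
the second sphere, with one exception. In the last row of the right column it
meets the base, because $M$ is consistent with $a$.
\end{proof}

The sequence $\Gamma(G,a)$ uses only terms and does not depend on $M$. One
application records a negative answer to a satisfiability question. A second
one negates the record.

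\begin{theorem}
\label{two}
If $\lambda\in\{\lex,\msev\}$, then $\Ent(\{\lambda,\psev\})$ is \Dtwo-hard,
even if all formulae are terms and the query is a variable.
\end{theorem}

\begin{proof}
The reduction is from \textsc{MaxModel}, and the query is $x_q$. With fresh
variables $s,a_1,\ldots,a_n$, the sequence is
\[
\lambda(s)\ \Gamma(G_1,a_1)\,\Gamma(H_1,x_1)\ldots
\Gamma(G_n,a_n)\,\Gamma(H_n,x_n).
\]
Each $\Gamma$ has its own pair of auxiliary variables $u,v$. The formula $G_i$
is $x_i\wedge(\neg s\vee F)$, put in CNF by adding $\neg s$ to every clause of
$F$. The formula $H_i$ is the conjunction of $s$, of all $x_j$ and $a_j$ with
$j<i$, and of the negations of all auxiliary variables used up to and including
$\Gamma(G_i,a_i)$.

The ordering after $\lambda(s)$ is $[s,\neg s]$. The invariant before
$\Gamma(G_i,a_i)$ is that the ordering is $[M,\neg M]$, where the term $M$
consists of $s$, the negations of the auxiliary variables used so far, and, for
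each $j<i$, the variable $x_j$ if $b_j=1$ and $a_j$ otherwise.

The formula $G_i\wedge\neg M$ is satisfied by making $s$ false and $x_i$ true.
The formula $G_i\wedge M$ is consistent if and only if $F_{i-1}\wedge x_i$ is.
By Lemma~\ref{test}, the next base $M'$ contains $a_i$ if and only if $b_i=0$.

The term $H_i$ does not mention $a_i$ and contains all other literals of $M'$.
It therefore meets $M'$, and it meets $\neg M'$ if and only if $M'$ contains
$a_i$. By the lemma again, $x_i$ is added if and only if $b_i=1$. This
preserves the invariant, and the final base entails $x_q$ exactly when $b_q=1$.
\end{proof}

\subsection{Improvement}

Formulae are unrestricted in this subsection. Two elementary properties of
improvement are needed: it can be confined to a part of the ordering, and
repeating it leads to lexicographic revision (compare~\cite{improvement}). A
\emph{run} is a set of consecutive classes.

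\begin{lemma}
\label{imp}
\leavevmode
\begin{enumerate}
\item Let $V$ be a run of $C$. Assume that the class just before $V$, if any,
is contained in $P$, and that the class just after it, if any, is disjoint from
$P$. The models of $V$ then form a run of $C\,\imp(P)$, ordered as if $\imp(P)$
were applied to $V$ alone.
\item On an ordering of at most $\ell$ classes, $\ell$ repetitions of $\imp(P)$
act as $\lex(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The new classes are $(C(i)\wedge\neg P)\vee(C(i+1)\wedge P)$. At each end of
$V$, the disjunct that comes from outside $V$ is empty. This proves the first
claim.

Improvement does not change the comparison of two models that agree on $P$. Let
$I\models P$ and $J\not\models P$, and let $d$ be the index of the class of $I$
minus that of $J$. Initially $d\le\ell-1$. A step decreases a positive $d$ by
at least one, and makes a nonpositive $d$ negative. After $\ell$ steps, $I$
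strictly precedes $J$.
\end{proof}

As a consequence, if $W$ is a sphere of at most $\ell$ classes, then $\ell$
repetitions of $\imp(W\wedge R)$ perform $\lex(R)$ \emph{within} $W$, which
remains a sphere.

Improvement alone can store the answers to adaptive questions. It does so by
sorting the models by their Hamming distance from the answers.

\begin{theorem}
\label{imp-alone}
The problem $\Ent(\{\imp\})$ is \Dtwo-hard.
\end{theorem}

\begin{proof}
The reduction is from \textsc{MaxModel}, and the query is $x_q$. Let $s$ be
fresh. The $k$-distance of a model is the Hamming distance between its values
of $s,x_1,\ldots,x_k$ and $1,b_1,\ldots,b_k$. It takes $h=k+2$ values. The
invariant after stage $k$ is that a known conjunction $W$ of auxiliary
variables is a sphere, and that its models are sorted by $k$-distance. Stage
$0$ is $\imp(s)$, with $W=\top$.

For stage $k+1$, let $x=x_{k+1}$, and let $u$ and $v$ be fresh. First,
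$\lex(v)\lex(u)\lex(x)$ is performed within $W$. This makes eight consecutive
copies of the $h$ classes, one for each value of $x,u,v$. Let
\[
X=W\wedge x\wedge u\wedge v,\quad
T=W\wedge x\wedge(u\leftrightarrow\neg v)\wedge(\neg s\vee F),\quad
Y=W\wedge\neg x\wedge u\wedge v.
\]
Next, $\lex(X\vee T\vee Y)$ is performed within $W$. The formula
$V=X\vee T\vee Y$ becomes a sphere, made of the $h$ classes of $X$, then the
classes of $T$, then the $h$ classes of $Y$.

The formula $T$ draws from two copies. In each, all classes of positive
distance meet $T$, since they contain a model of $\neg s$. The class of
distance zero meets $T$ if and only if $F_k\wedge x$ is consistent, that is,
$b_{k+1}=1$. The first class of $Y$ therefore has index $e=3h$ if $b_{k+1}=1$,
and $e=3h-2$ otherwise.

Now $\imp(Y)$ is applied $3h-1$ times. By Lemma~\ref{imp}, it acts within $V$.
Let the classes of $X\vee T$ be fixed at levels $0,\ldots,e-1$. After $r$
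steps, those of $Y$ are at levels $e-r,\ldots,e-r+h-1$. Since $-1\le e-r\le e$,
the occupied levels always form an interval, so no empty class disturbs this
count. In the end, a model of $k$-distance $d$ is at level $d$ if it is in $X$.
If it is in $Y$, it is at level $d+1$ when $b_{k+1}=1$ and at level $d-1$
otherwise.

In both cases $X\vee Y=W\wedge u\wedge v$ is sorted by $(k+1)$-distance.
Performing $\lex(X\vee Y)$ within $V$ makes it a sphere, the new $W$. Each
simulated lexicographic revision takes at most $8h$ improvements, so the
sequence is polynomial. After stage $n$, the base fixes every $x_i$ to $b_i$.
\end{proof}

On an ordering with exponentially many classes, a single improvement acts in
exponentially many places. This parallelism is enough to evaluate a whole level
of a tree of gates in a constant number of steps.

The value of a node is stored as the length of a run: two classes for true,
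three for false. A \emph{probe} placed after two sibling runs is advanced seven
classes. It lands on an \emph{anchor} placed before them exactly when both are
false. The two runs are then erased. Each node also has a supply of spare
classes, which keeps its computation apart from that of its neighbors.

\begin{theorem}
\label{pspace-hard}
If $\rho\in\{\lex,\refi,\res,\msev\}$, then $\Ent(\{\rho,\imp\})$ is
PSPACE-hard, even if all applications of $\rho$ precede all improvements.
\end{theorem}

\begin{proof}
Deciding $\forall y_1\exists y_2\ldots\forall y_{n-1}\exists y_n\,\varphi$,
with $n\ge2$ even, is PSPACE-complete~\cite{stockmeyer}. A \emph{node} is a
binary string $\sigma$ of length at most $n$. A node of length $n$ is a leaf,
and is true if it satisfies $\varphi$. An inner node $\sigma$ is true if
$\sigma0$ and $\sigma1$ are both false. Two levels of this rule compute a
conjunction of disjunctions, so the root $\epsilon$ is true exactly when the
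quantified formula is.

\medskip\noindent\emph{The models.}
A model encodes a word of $n+1$ letters from the ordered alphabet
\[
f_0<f_1<\cdots<f_{55}<a<0<1<z.
\]
Each letter takes six variables, and the four unused codes are read as $f_0$.
Let $N_w$ be the set of models whose word begins with $w$. For a node $\sigma$,
the anchor is $A_\sigma=N_{\sigma a}$, the probe is $Z_\sigma=N_{\sigma z}$,
and $G_\sigma$ is the rest of $N_\sigma$. The node is \emph{evaluated} in an
ordering if $N_\sigma$ is the run
\[
[G_\sigma,\ A_\sigma\vee Z_\sigma]\mbox{ when $\sigma$ is true},\qquad
[G_\sigma,\ Z_\sigma,\ A_\sigma]\mbox{ when $\sigma$ is false}.
\]

\medskip\noindent\emph{The initial ordering.}
The applications of $\rho$ produce an ordering in which every leaf is evaluated
and, for every inner node, $N_\sigma$ is the run
\begin{equation}
\label{layout}
N_{\sigma f_0},\ \ldots,\ N_{\sigma f_{55}},\ A_\sigma,\
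N_{\sigma0},\ N_{\sigma1},\ Z_\sigma.
\end{equation}
Here $N_{\sigma0}$ and $N_{\sigma1}$ are runs, and the other sets are single
classes.

This ordering sorts the models lexicographically by the following key. If one
of the first $n$ letters is neither $0$ nor $1$, all letters after the first
such one are replaced by $f_0$. Otherwise, the first $n$ letters form a leaf
$\sigma$, and the last letter is replaced: by $f_0$ for the models of
$G_\sigma$, by $f_1$ for those of $Z_\sigma$ if $\sigma$ is false, and by $f_2$
in the other cases. Each letter of the key is written as its position in the
alphabet, from 0 to 59, in six bits.

Let $L_j$ express that the $j$-th bit of the key is zero, for
$1\le j\le k=6(n+1)$. These formulae have polynomial size. They are jointly
consistent, since the key of the models of $N_{f_0}$ is all zeros. Both
$\lex(L_k)\ldots\lex(L_1)$ and $\refi(L_1)\ldots\refi(L_k)$ sort the models by
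key. By joint consistency, each formula meets the current base, so $\msev$ can
replace $\lex$ and $\res$ can replace $\refi$.

\medskip\noindent\emph{One round.}
For $d=n-1,\ldots,0$, a round of 61 improvements evaluates all nodes of length
$d$. Before it, the nodes of length $d+1$ are evaluated and the shorter ones
have layout~(\ref{layout}). The round is described for one node $\sigma$. Each
formula stands for the union of the stated sets over all $\sigma$ of length
$d$. This union has polynomial size: it says that the first $d$ letters are
binary, and constrains the next two.

The \emph{zone} of $\sigma$ is the run
$A_\sigma,N_{\sigma0},N_{\sigma1},Z_\sigma$. It has eight \emph{parts}:
$A_\sigma$, $Z_\sigma$, and the sets $G$, $A$ and $Z$ of the two children,
called $H_1,\ldots,H_6$. Each part lies within one class, and no formula of the
round splits it. The zone thus never has more than eight classes.

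For $j=1,\ldots,55$, step $j$ is
\[
\imp(N_{\sigma f_j}\vee\cdots\vee N_{\sigma f_{55}}\vee R_j),
\]
where $R_j$ is a part specified below. By induction, before step $j$ the run
$N_\sigma$ begins with the class
$N_{\sigma f_0}\vee\cdots\vee N_{\sigma f_{j-1}}$, followed by the classes
$N_{\sigma f_j},\ldots,N_{\sigma f_{55}}$ and then by the zone.

The first of these classes is disjoint from the formula, and so is every class
outside the runs of the nodes of length $d$. The step therefore changes nothing
outside these runs and keeps them apart. It merges $N_{\sigma f_j}$ into the
first class and keeps the later spare classes separate. The class before the
zone is contained in the formula, and the class after it, if any, is disjoint
from it. By Lemma~\ref{imp}, the step acts on the zone as $\imp(R_j)$ would on
the zone alone.

In the first seven steps, $R_j=Z_\sigma$. Each moves the probe to the previous
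class. From the class of the anchor it moves to a new first class of the zone,
where it stays. The probe starts five, six or seven classes after the anchor,
and seven exactly when both children are false. It thus ends tied with the
anchor if $\sigma$ is true, and strictly before it otherwise.

In the next 48 steps, $R_j$ is $H_1$ eight times, then $H_2$ eight times, and
so on. By Lemma~\ref{imp}, this performs $\lex(H_1)\ldots\lex(H_6)$ on the
zone. The zone now consists of the classes $H_6,\ldots,H_1$, followed by anchor
and probe, whose comparison is unchanged. All sets $N_{\sigma f_j}$ now form
one class.

The last six steps are $\imp(H_6),\ldots,\imp(H_1)$. Each merges the second
class of $N_\sigma$ into the first and changes nothing else. The first class
becomes $G_\sigma$, and $\sigma$ is evaluated.

\medskip\noindent\emph{The query.}
After the last round the root is evaluated, so the whole ordering has at most
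three classes. Three repetitions of $\imp(A_\epsilon\vee Z_\epsilon)$ act as a
lexicographic revision. The base becomes $A_\epsilon\vee Z_\epsilon$ if the
root is true and $Z_\epsilon$ otherwise. It entails the query $Z_\epsilon$
exactly when the quantified formula is false. The claim follows because PSPACE
is closed under complement.
\end{proof}

\subsection{The classification}

The bounds leave no set of operators uncovered.

\begin{theorem}
\label{main}
Let $O$ be a nonempty set of the eleven operators. The problem $\Ent(O)$ is:
\begin{enumerate}
\item coNP-complete if $O=\{\sev\}$;
\item \Dlog-complete if $O$ is any other subset of $\{\sev,\rad,\full,\psev\}$;
\item PSPACE-complete if $O$ contains $\imp$ and at least one of $\lex$,
$\refi$, $\res$ and $\msev$;
\item \Dtwo-complete in all other cases.
\end{enumerate}
\end{theorem}

\begin{proof}
The first case is in Proposition~\ref{known}. The second follows from that
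proposition and Theorem~\ref{parallel}, and the third from
Theorems~\ref{pspace} and~\ref{pspace-hard}. In the fourth, $O$ contains one of
$\lex$, $\refi$, $\nat$, $\res$, $\sevr$, $\msev$ and $\imp$. Hardness follows
from Proposition~\ref{known} or Theorem~\ref{imp-alone}. Membership follows
from Theorem~\ref{pivot} if $\imp\notin O$, and from Theorem~\ref{few}
otherwise.
\end{proof}

\begin{theorem}
\label{dichotomy}
Let $L$ be a tractable fragment and $O$ a set of the original ten operators. If
$O$ is contained in $O_1$, $O_2$ or $O_3$, then $\Ent_L(O)$ is polynomial.
Otherwise, $O$ contains one of the fourteen pairs of Theorems~\ref{twelve}
and~\ref{two}, and $\Ent_L(O)$ is \Dtwo-complete, even if all formulae are
terms and the query is a variable.
\end{theorem}

\begin{proof}
The polynomial cases are Theorems~\ref{easy1}, \ref{easy2} and~\ref{easy3}.
Suppose that $O$ contains none of the fourteen pairs. If it contains $\refi$,
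$\nat$ or $\res$, it contains none of $\sev$, $\sevr$, $\msev$ and $\psev$, so
$O\subseteq O_1$. If it contains none of these three but contains $\psev$, it
contains neither $\lex$ nor $\msev$, so $O\subseteq O_3$. In the remaining case
$O\subseteq O_2$.

Every other set thus contains one of the pairs. It is \Dtwo-hard because $L$
contains all terms, and it is in \Dtwo\ by Theorem~\ref{pivot}.
\end{proof}

\section{Conclusions}
\label{conclusions}

A mix of operators may cost much more than its hardest member. On Horn and Krom
formulae each of the ten operators is polynomial, yet 888 of their 1023
nonempty sets are \Dtwo-complete. On arbitrary formulae, two \Dtwo-complete
operators may together be PSPACE-complete. The latter jump never occurs among
finitely many pivot operators.

The closest work is Liberatore's~\cite{mixed}, which continues an earlier
analysis of homogeneous sequences~\cite{icdt}. The framework, the \Dtwo\ bound
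for the ten operators and Proposition~\ref{known} come from there. That article
also suggests that revision by comparison may be reducible to its basic
operators. The recursions of Section~\ref{algorithms} adapt its maxsets and
underformulae; what is added is the identification of the sets of operators for
which they stay tractable. Describing operators by their effect on a list of
formulae is due to Rott~\cite{rott27}. Finding an optimal key bit by bit is
standard~\cite{krentel}.

One-step revision has been studied in the Horn case by Eiter and
Gottlob~\cite{eiter-gottlob} and by Nebel~\cite{nebel}, whose linear base
revision corresponds to a purely lexicographic sequence. The Krom case has been
studied by Creignou, Pichler and Woltran~\cite{krom}. Later articles by
Liberatore analyze the redundancy of a revision, including in Horn
lexicographic sequences, and the comparison of two
models~\cite{redundancy,forgetting}. These problems differ from entailment.

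Schwind, Konieczny, Lagniez and Marquis~\cite{schwind} determine the complexity
of inference for Darwiche--Pearl revisions, and give bounds for soft
improvement operators, when the state is a stratified belief base. Listing the
strata is also the approach of Theorem~\ref{few}. Theorem~\ref{pspace-hard}
instead relies on a history, which can be exponentially shorter than the list
of its classes~\cite{representing}. Sauerwald and Beierle~\cite{sauerwald}
simulate Turing machines by revision operators on ranking functions designed
for the purpose. Here the operators are fixed and standard.

Some questions remain. Sets containing improvement are classified only on
arbitrary formulae, not on tractable fragments. Pivot operators other than the
ten receive only an upper bound. Other improvement operators~\cite{taxonomy}
and the iterated contractions that merge two orderings class by
class~\cite{booth-chandler} are not treated.

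\begin{example}[cont.]
Another car arrives, with the same symptoms and its own three suspects $a'$,
$b'$ and $c'$. Each mechanic repeats the earlier steps. The second ends up
believing $a'\vee b'\vee(c'\wedge(a\vee b\vee c))$, which is still a chain. The
first believes $(a\vee b\vee c)\wedge(a'\vee b'\vee c')$, and will gain a
clause with every car.
\end{example}

\begin{thebibliography}{99}

\bibitem{booth-chandler}
R.~Booth and J.~Chandler.
From iterated revision to iterated contraction: Extending the Harper identity.
\emph{Artificial Intelligence}, 277, 2019.

\bibitem{booth-meyer}
R.~Booth and T.~Meyer.
Admissible and restrained revision.
\emph{Journal of Artificial Intelligence Research}, 26:127--151, 2006.

\bibitem{boutilier}
C.~Boutilier.
Iterated revision and minimal change of conditional beliefs.
\emph{Journal of Philosophical Logic}, 25(3):263--305, 1996.

\bibitem{buss-hay}
S.R. Buss and L.~Hay.
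On truth-table reducibility to SAT.
\emph{Information and Computation}, 91(1):86--102, 1991.

\bibitem{krom}
N.~Creignou, R.~Pichler, and S.~Woltran.
Do hard SAT-related reasoning tasks become easier in the Krom fragment?
arXiv:1711.07786, 2017.

\bibitem{eiter-gottlob}
T.~Eiter and G.~Gottlob.
On the complexity of propositional knowledge base revision, updates and
counterfactuals.
\emph{Artificial Intelligence}, 57:227--270, 1992.

\bibitem{comparison}
E.~Ferm\'e and H.~Rott.
Revision by comparison.
\emph{Artificial Intelligence}, 157:5--47, 2004.

\bibitem{grove}
A.~Grove.
Two modellings for theory change.
\emph{Journal of Philosophical Logic}, 17:157--170, 1988.

\bibitem{hemachandra}
L.A. Hemachandra.
The strong exponential hierarchy collapses.
\emph{Journal of Computer and System Sciences}, 39(3):299--322, 1989.

\bibitem{taxonomy}
S.~Konieczny, M.~Medina Grespan, and R.~Pino P\'erez.
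Taxonomy of improvement operators and the problem of minimal change.
In \emph{Proceedings of KR 2010}, 2010.

\bibitem{improvement}
S.~Konieczny and R.~Pino P\'erez.
Improvement operators.
In \emph{Proceedings of KR 2008}, 2008.

\bibitem{krentel}
M.W. Krentel.
The complexity of optimization problems.
\emph{Journal of Computer and System Sciences}, 36:490--509, 1988.

\bibitem{icdt}
P.~Liberatore.
The complexity of iterated belief revision.
In \emph{Proceedings of ICDT'97}, pages 276--290, 1997.

\bibitem{mixed}
P.~Liberatore.
On mixed iterated revisions.
arXiv:2104.03571, 2021 (the version referred to here).
Journal version: Mixed iterated revisions: Rationale, algorithms, and
complexity. \emph{ACM Transactions on Computational Logic}, 24(3), 2023.

\bibitem{representing}
P.~Liberatore.
Representing states in iterated belief revision.
arXiv:2305.09200, 2023.

\bibitem{redundancy}
P.~Liberatore.
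Can we forget how we learned? Doxastic redundancy in iterated belief revision.
arXiv:2402.15445, 2024.

\bibitem{forgetting}
P.~Liberatore.
Forgetting in short and heterogeneous sequences of belief revisions.
arXiv:2504.13986, 2025.

\bibitem{nayak}
A.~Nayak.
Iterated belief change based on epistemic entrenchment.
\emph{Erkenntnis}, 41:353--390, 1994.

\bibitem{nebel}
B.~Nebel.
How hard is it to revise a belief base?
In \emph{Handbook of Defeasible Reasoning and Uncertainty Management Systems},
volume~3. Kluwer, 1998.

\bibitem{papini}
O.~Papini.
Iterated revision operations stemming from the history of an agent's
observations.
In \emph{Frontiers in Belief Revision}, pages 279--301. Springer, 2001.

\bibitem{rott27}
H.~Rott.
Shifting priorities: Simple representations for twenty-seven iterated theory
change operators.
In \emph{Towards Mathematical Philosophy}, pages 269--296. Springer, 2009.

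\bibitem{bounded}
H.~Rott.
Bounded revision: Two-dimensional belief change between conservative and
moderate revision.
\emph{Journal of Philosophical Logic}, 41(1):173--200, 2012.

\bibitem{rott-pagnucco}
H.~Rott and M.~Pagnucco.
Severe withdrawal (and recovery).
\emph{Journal of Philosophical Logic}, 28(5):501--547, 1999.

\bibitem{sauerwald}
K.~Sauerwald and C.~Beierle.
Iterated belief change, computationally.
In \emph{Proceedings of KR 2022}, 2022.

\bibitem{schwind}
N.~Schwind, S.~Konieczny, J.-M. Lagniez, and P.~Marquis.
On computational aspects of iterated belief change.
In \emph{Proceedings of IJCAI 2020}, pages 1770--1776, 2020.

\bibitem{spohn}
W.~Spohn.
Ordinal conditional functions: A dynamic theory of epistemic states.
In \emph{Causation in Decision, Belief Change, and Statistics}, pages 105--134.
Kluwer, 1988.

\bibitem{stockmeyer}
L.J. Stockmeyer and A.R. Meyer.
Word problems requiring exponential time.
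In \emph{Proceedings of STOC'73}, pages 1--9, 1973.

\end{thebibliography}

\end{document}
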